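# The Exact Measurement Cost of Entrywise Bayesian Compressive Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baron, Sarvotham and Baraniuk showed that a length-$N$ two-state mixture Gaussian signal with about $K$ large coefficients can be decoded to $\ell_\infty$ error $\mu\sigma_1$ from $O(\mu^{-2}(K+N\sigma_0^2/\sigma_1^2)\log N)$ sparse measurements. For polynomial sparsity, we determine the least number of measurements that gives this guarantee, over all matrices and decoders. It equals $K$ plus the larger of an explicit accuracy cost and an explicit location cost. The formula is exact to a factor $1+o(1)$ unless the accuracy and the signal-to-noise ratio are both of constant order, in which case it is exact to a constant factor. Sparse matrices attain it. When the accuracy cost is much larger than $K\log N$, it is attained by $\{0,\pm1\}$ matrices of row weight at most $N/K$ with $O(N\log N\log\log N)$ decoding.

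## 1 Introduction

A decoder with small total error can still be badly wrong about one coefficient. When coefficients are read individually, as with the outputs of separate sensors, all of them must be accurate at once. We ask how many linear measurements this requires when the signal has a known prior.

### 1.1 Entrywise decoding

In compressive sensing (CS), a signal $x\in\mathbb R^N$ is decoded from $y=\Phi x\in\mathbb R^M$. Baron et al. [1] study signals in which about $K$ coefficients have variance $\sigma_1^2$ and the rest have variance $\sigma_0^2$. Building on Wang et al. [2], their Theorem 1 shows that

$$
M=O\big(\mu^{-2}(K+N\sigma_0^2/\sigma_1^2)\log N\big)\tag{1}
$$

measurements suffice for

$$
\Pr\big(\|x-\widehat x\|_\infty<\mu\sigma_1\big)\ge 1-2N^{-\gamma}.\tag{2}
$$

They use *CS-LDPC matrices*, which are sparse with entries in $\{0,\pm1\}$, of row weight $\Theta((N/K)\log N)$. They prove no lower bound.

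### 1.2 Sketching bounds

Count-Sketch [3] already improves (1) to $O((K+\mu^{-2}N\sigma_0^2/\sigma_1^2)\log N)$. Minton and Price [4] find the tail of its coordinate errors up to constants in the exponent. Price and Woodruff [5, 6] bound arbitrary matrices by viewing the small coefficients as the noise of a Gaussian channel. For $\ell_2$ approximation within a factor $C$, they show that $K\log(N/K)/\log C$ is the right order up to a factor $\log^*K$. These results do not determine leading constants.

### 1.3 Sharp thresholds

At linear sparsity, the mean square error of spatially coupled matrices is analyzed in [7], and for the present prior in [8]. Reeves and Gastpar [9] give lower bounds for approximate support recovery. At sublinear sparsity, sharp support recovery thresholds are known for matrices with independent and identically distributed (iid) entries [10, 11].

The closest constructions are those of Fletcher, Rangan and Goyal. Their sufficient condition for thresholding contains the factor $(\sqrt{\ln (N-K)}+\sqrt{\ln K})^2$ [12]. They also show that an exponential power profile with sequential detection reduces the number of measurements at high signal-to-noise ratio (SNR) [13].

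Criterion (2) differs from support recovery. A coefficient in the large state can be arbitrarily close to zero, so the states need not be recoverable. On the other hand, not even one coefficient may be estimated poorly. We know of no earlier result that gives the optimal leading constant for (2).

### 1.4 Contributions

**The optimal number of measurements**: We replace (1) by a formula with matching upper and lower bounds. The lower bound holds for every matrix, and it includes the exact dependence on the reliability exponent $\gamma$. The accuracy $\mu$ may be constant or polynomially small.

**Optimality of sparse matrices**: Row weight $O((N/K)\log N)$ always suffices. When the small coefficients are the main obstacle, CS-LDPC matrices with a fast decoder are asymptotically optimal among all matrices.

Section 2 fixes the model and Section 3 states the theorems. Section 4 gives the encoders and decoders, Section 5 evaluates the formula, and Section 6 discusses what remains open. Proofs are in the Appendix.

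## 2 Signal model and scaling

We normalize $\sigma_1=1$ and write $\rho=\sigma_0>0$. Each index belongs to the set $T$ of *large* coefficients independently with probability $S=K/N$. Given $T$, the $x_i$ are independent, with law $\mathcal N(0,1)$ on $T$ and $\mathcal N(0,\rho^2)$ elsewhere. Put

$$
s=S/\rho^2,\qquad \lambda=\ln(N/K).
$$

The ratio $s$ compares the energies of the large and small coefficients, and we call it the SNR.

We fix $\gamma>0$, $\kappa\in(0,1)$ and $\theta\ge0$ with $\theta\ne\kappa+\gamma$. Throughout, $N\to\infty$ and

$$
K=N^{\kappa+o(1)},\qquad \mu=N^{-\theta+o(1)},\qquad \limsup\mu<\tfrac12,\qquad \rho\sqrt{\ln N}=o(\mu).\tag{3}
$$

Constant accuracy corresponds to $\theta=0$. The last condition holds whenever the expression in (1) is $o(N)$.

Let $M^*$ be the least $M$ for which some real $M\times N$ matrix and some decoder satisfy (2). Randomizing the matrix or decoder does not change $M^*$, because the best realization can be fixed.

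## 3 Sparse encoding and its limits

**Accuracy cost**: Define

$$
M_{\rm acc}=\Gamma\,\frac{N\rho^2\ln N}{\mu^2},\qquad
\Gamma=\begin{cases}
\max\Big\{2(\kappa+\gamma),\ \tfrac12\big(\sqrt{1+\gamma}+\sqrt{\kappa+\gamma-\theta}\big)^2\Big\},&\theta<\kappa+\gamma,\\[4pt]
2(\kappa+\gamma),&\theta>\kappa+\gamma.
\end{cases}
$$

The term $2(\kappa+\gamma)$ pays for estimating every large coefficient. The other term pays for separating the roughly $K\mu$ coefficients of size near $2\mu$ from the small ones.

**Location cost**: Define

$$
M_{\rm loc}=\frac{K}{(1+u)e^{v}-1},\qquad u=\frac{\ln(1/\mu)}{\lambda},\qquad v=\frac{\ln(1+s\mu^2)}{2\lambda}.
$$

Here $u$ measures the dynamic range needed to resolve an amplitude to precision $\mu$. The remaining range $v$ can be used to give different columns different gains.

**Optimal number of measurements**: The amplitudes occupy $K$ dimensions of $y$. Our main result shows that the remaining dimensions can pay both costs simultaneously.

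**Theorem 1.** *Assume (3), and let*

$$
\overline M=K+\max\{M_{\rm acc},M_{\rm loc}\}.
$$

*Then $M^*=\Theta(\overline M)$. If $\mu\to0$, or $s\to0$, or $s\to\infty$, then*

$$
M^*=(1+o(1))\,\overline M,
$$

*and for each fixed $\epsilon>0$ a matrix with at most $(1+\epsilon)\overline M$ rows and row weight $O(S^{-1}\ln N)$ achieves (2) for large $N$.*

The second result concerns the matrix family of [1].

**Theorem 2.** *Assume (3). For each $\epsilon>0$ there is a constant $C$ such that, for large $N$, a CS-LDPC matrix with*

$$
M\le\max\{(1+\epsilon)M_{\rm acc},\ CK\ln N\}
$$

*achieves (2). All columns have the same weight $O(\ln N)$. The row weights are at most $1/S$ and differ by at most one. Decoding takes $O(N\ln N\ln\ln N)$ arithmetic operations.*

Since $M_{\rm acc}=\Gamma K\ln N/(s\mu^2)$, these matrices have the optimal leading constant whenever $s\mu^2\to0$. This includes the balanced case $S\asymp\rho^2$ as $\mu\to0$. The order of growth in Theorem 2 is that of Count-Sketch; the constant and its optimality are new.

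## 4 Encoding and decoding at the threshold

Fix $0<\epsilon<1/100$. The constructions lose a factor $1+O(\epsilon)$, and rescaling $\epsilon$ gives the theorems. Let $\operatorname{clip}_b$ denote projection onto $[-b,b]$.

### 4.1 Decoding algorithm

Both constructions first produce estimates $\widetilde x_i$ whose error tails are like those of a Gaussian of variance

$$
\nu^2=\frac{\mu^2}{(1+\epsilon)\Gamma\ln N}=\frac{N\rho^2}{(1+\epsilon)M_{\rm acc}}.
$$

For $\gamma_+\in(\gamma,\gamma+1)$, put

$$
q_0=1+\gamma_+,\qquad q_1=\kappa+\gamma_+,\qquad q_2=q_1-\theta,\qquad b_j=\nu\sqrt{2q_j\ln N}.
$$

If $\theta<\kappa+\gamma$, let $b=(b_0+b_2)/2$. Otherwise discard $q_2,b_2$ and let $b=0$. At $\gamma_+=\gamma$ we would have $\max\{b_1,b\}=\mu/\sqrt{1+\epsilon}$. We can therefore fix $\gamma_+$ so that

$$
\max\{b_1,b\}\le(1-\epsilon/4)\mu.\tag{4}
$$

Finally, let $\zeta=\rho\sqrt{2(\gamma+2)\ln N}=o(\mu)$.

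**Entrywise Decoding Algorithm**

1. **Estimation**: Compute $\widetilde x$ as in Section 4.2 or 4.3.
2. **Clipping**: If $|\widetilde x_i|>b_0+\zeta$, output $\widehat x_i=\widetilde x_i$. Otherwise output $\widehat x_i=\operatorname{clip}_b(\widetilde x_i)$.

An ambiguous coefficient is thus reported halfway between zero and its largest plausible value.

### 4.2 CS-LDPC matrices

Stack $R$ independent bands of $W$ rows. In each band, assign the coordinates to rows by a uniformly random balanced partition, and give them independent random signs. This is a balanced form of Count-Sketch [3].

Let $Z_{ij}$ be the measurement containing coordinate $i$ in band $j$, multiplied by that coordinate's sign. With $\tau^2=(1-\epsilon)R\nu^2$, let $\widetilde x_i$ be any solution of

$$
\sum_{j=1}^R\operatorname{clip}_\Lambda\big((Z_{ij}-\widetilde x_i)/\tau\big)=0.\tag{5}
$$

This is Huber's estimator [14], and our analysis follows Catoni's exponential moment method [15]. The parameters $\Lambda,R,W$ are chosen in the Appendix.

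### 4.3 Block matrices with column gains

This construction is used when $s\to\infty$ and $s\mu^2$ is bounded away from zero. Let $B$ be a large constant times $\ln N$, and let $L=\lceil B/S\rceil$. Cover the coordinates by $\lceil N/L\rceil$ blocks of size $L$; the last two may overlap. Each block has its own $n=\lceil(1+10\epsilon)mB\rceil$ rows, with $m$ specified below.

Divide a block into $J$ layers containing fractions $p_1,\dots,p_J$ of its coordinates, up to rounding. Write $F_l=p_1+\dots+p_l$. A coordinate $i$ in layer $l$ has column $g_l\phi_i$, where the $\phi_i$ are independent standard Gaussian vectors in $\mathbb R^n$. Decoding in order of decreasing gain follows the idea of [13].

**Flat design**: If $v\to0$, take

$$
J=1,\qquad p_1=g_1=1,\qquad m=\overline M/K,\qquad \Delta_1=\frac{\ln s}{2\lambda}.
$$

**Layered design**: If $v\to v_\infty\in(0,\infty]$, let $\bar u=\lim u$, $\bar v=\min\{v_\infty,1/\epsilon\}$, $J=\lceil\bar v/\epsilon\rceil$ and $\Delta=\bar v/J$. Take

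$$
m=\frac{1+\bar u}{1+\bar u-e^{-\bar v}},\qquad g_l=e^{-\lambda(l-1)\Delta}.
$$

For $l<J$, set $F_l=m(1-e^{-l\Delta})$ and $\Delta_l=\Delta$. Set $F_J=1$ and $\Delta_J=\bar u+\Delta$.

**Decoding a block**: Put

$$
k_l=\lfloor(1+2\epsilon)p_lB\rfloor,\qquad \omega_l=g_{l+1}^2\ln^9N\ \ (l<J),\qquad \omega_J=(1+\epsilon)L\rho^2.
$$

Let $y$ be the block's measurements, and let $\operatorname{res}(V)$ be the squared distance from $y$ to $\operatorname{span}\{\phi_i:i\in V\}$. Start with $V=\emptyset$. At stage $l$, add to $V$ a disjoint set $U$ of at most $k_l$ indices that minimizes

$$
\operatorname{res}(V\cup U)+C^{(l)}\omega_l|U|\ln N,
$$

where $C^{(l)}$ is a constant. After stage $J$, let $\Pi_i$ project onto the orthogonal complement of the columns indexed by $V\setminus\{i\}$. For $i$ in layer $l$, set

$$
\widetilde x_i=\frac{\langle\Pi_i\phi_i,y\rangle}{g_l\|\Pi_i\phi_i\|^2}.\tag{6}
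$$

## 5 Numerical examples

Table 1 evaluates the bounds for $K=\sqrt N$ and $\gamma=1/2$. The entries come from the formulas, with decimals rounded; no simulation is involved.

*Table 1: Number of measurements for guarantee (2).*

| $s$ | $\mu$ | Bound (1) | Count-Sketch | $M^*$ to first order |
|---|---|---|---|---|
| $1$ | $1/\ln N$ | $O(K\ln^3N)$ | $O(K\ln^3N)$ | $2.47\,K\ln^3N$ |
| $\ln N$ | $0.1$ | $O(K\ln N)$ | $O(K\ln N)$ | $K\ln N/\ln\ln N$ |
| $N\ln N$ | $N^{-1/2}$ | exceeds $N$ | $O(K\ln N)$ | $3K$ |
| $N^2$ | $N^{-1/2}$ | exceeds $N$ | $O(K\ln N)$ | $1.23\,K$ |

The accuracy cost is the larger one in the first and third rows, and the location cost in the other two.

## 6 Discussion

Theorem 1 determines the cost of entrywise decoding for the two-state prior, and shows that dense matrices offer no first-order advantage over sparse ones in the regimes where it is exact.

Two questions remain open. When $\mu$ and $s$ are both of constant order, we prove $M^*=\Theta(K\ln N)$ but do not find the constant. Also, the construction of Section 4.3 has Gaussian non-zero entries, and its exhaustive search takes $N^{O(\ln N)}$ time. We obtain the optimal constant with $\{0,\pm1\}$ entries and fast decoding only when $s\mu^2\to0$.

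## Appendix

**Outline of the proofs**: We first analyze the clipping step and prove Theorem 2. We then analyze the block matrices, which completes the upper bound. The lower bound has an accuracy part and a location part, and these are combined at the end.

It suffices to prove each asymptotic claim along a further subsequence of any given subsequence. We therefore assume that $\mu$, $s$, $s\mu^2$, $v$ and $M_{\rm acc}/K$ have limits in $[0,\infty]$. Inequalities are asserted for large $N$.

We use the standard bounds

$$
\Pr(\chi_d^2\le td)\le(et)^{d/2},\qquad
\Pr(\chi_d^2\ge t)\le2^{d/2}e^{-t/4},\qquad
\Pr(|\chi_d^2-d|>\epsilon d)\le2e^{-\epsilon^2d/8}.
$$

We also use the binomial Chernoff bounds, including $\Pr(X\ge j)\le(e\,\mathbb EX/j)^j$.

### A. Upper bounds

**The clipping step**:

**Lemma 1.** *Suppose an event $\mathcal G$ has probability $1-o(N^{-\gamma})$ and, for each $q_j$ in use,*

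$$
\Pr\big(\mathcal G\cap\{|\widetilde x_i-x_i|>b_j\}\mid x\big)\le N^{-q_j+o(1)}\tag{7}
$$

*uniformly in $i$ and $x$. Then the algorithm of Section 4.1 satisfies (2).*

*Proof.* Call a large coefficient *borderline* if $|x_i|\le3b_0$. Since $b_0\asymp\mu$, the expected number of borderline coefficients is $N^{\kappa-\theta+o(1)}$. By union bounds, all of the following hold with probability $1-o(N^{-\gamma})$:

- Small coefficients have magnitude at most $\zeta$ and estimation error at most $b_0$.
- Large coefficients have estimation error at most $b_1$.
- If $\theta<\kappa+\gamma$, borderline coefficients have estimation error at most $b_2$. If $\theta>\kappa+\gamma$, there are none.

A small coefficient is then clipped, so its final error is at most $b+\zeta$. An unclipped coefficient is large and has error at most $b_1$. A clipped large coefficient satisfies $|x_i|\le b_0+\zeta+b_1\le3b_0$, so it is borderline. Its final error is at most $b_2+(b_0+\zeta-b)=b+\zeta$. By (4), all these errors are below $\mu$. ∎

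**Proof of Theorem 2**: Choose $\Lambda>1$ with $(\Lambda-1)^{-2}\le\epsilon/8$. Then choose $t_0\in(0,1]$ with $(1+t_0^2)e^{t_0\Lambda}\le1+\epsilon/4$. Take $R=\lceil C'\ln N\rceil$ with $C'$ so large that the numbers

$$
b_j/\tau=\sqrt{2q_j\ln N/((1-\epsilon)R)}
$$

are at most $t_0$. They are also at least some constant $t_1>0$. Put

$$
\eta=\epsilon t_1^2/8,\qquad W=\big\lceil\max\{(1+\epsilon)N\rho^2/\tau^2,\ 2K/\eta\}\big\rceil.
$$

Let $\mathcal G$ be the event that $|T|\le2K$ and $\|x_{T^c}\|^2\le(1+\epsilon)N\rho^2$. It has probability $1-o(N^{-\gamma})$. Condition on such $x$ and $T$.

Two coordinates share a row of a band with probability at most $1/W$. Hence, independently across bands,

$$
(Z_{ij}-x_i)/\tau=X+X'.
$$

Here $X$ comes from the other small coefficients and is symmetric with variance at most one. The term $X'$ comes from the other large coefficients and is non-zero with probability at most $\eta$.

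Write $\psi=\operatorname{clip}_\Lambda$ and let $t\in[t_1,t_0]$. Symmetry and Chebyshev's inequality give

$$
\mathbb E\psi(X-t)=\tfrac12\mathbb E[\psi(X-t)-\psi(X+t)]
\le-t\Pr(|X|\le\Lambda-t)\le-(1-\epsilon/8)t.
$$

Also $\mathbb E\psi(X-t)^2\le1+t^2$. Using $e^z\le1+z+z^2e^{|z|}/2$, we obtain

$$
\mathbb Ee^{t\psi(X+X'-t)}
\le1-(1-\epsilon/8)t^2+(1+\epsilon/4)\frac{t^2}{2}+2\eta
\le e^{-(1-\epsilon)t^2/2}.
$$

If $\widetilde x_i>x_i+t\tau$, monotonicity in (5) implies that the sum of the $R$ variables $\psi(X+X'-t)$ is non-negative. Markov's inequality, applied to both tails, gives

$$
\Pr(|\widetilde x_i-x_i|>t\tau)\le2e^{-(1-\epsilon)Rt^2/2}.
$$

At $t=b_j/\tau$ this equals $2N^{-q_j}$, so Lemma 1 applies.

The number of rows is $RW\le\max\{(1+O(\epsilon))M_{\rm acc},CK\ln N\}$, and the row weight is at most $\lceil N/W\rceil\le1/S$. Equation (5) is piecewise linear and is solved by sorting its $2R$ breakpoints. This gives the running time. ∎

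**One stage of block decoding**: Let $y=\sum_{i\le L}a_i\phi_i$, where $a$ is fixed and the $\phi_i$ are independent standard Gaussian vectors in $\mathbb R^n$. Put $\mathcal E(V)=\sum_{i\notin V}a_i^2$. For each fixed $V$ with $|V|<n$,

$$
\operatorname{res}(V)\sim\mathcal E(V)\,\chi^2_{n-|V|}.\tag{8}
$$

**Lemma 2.** *For each $C_0\ge1$ there are $C_1,C_2$, depending only on $C_0,\epsilon,\gamma$, with the following property. Suppose that $n=k+d=O(\ln^2N)$, $h\to\infty$, and*

$$
N^{1/C_0}\le L\le N,\qquad C_1\ln N\le k=O(\ln N),\qquad h\le C_0\ln N,\qquad d\ge\frac{2k\ln L}{h}.
$$

*Let $A$ be a set of at most $k$ indices, and let $\omega>0$ satisfy:*

1. *$\mathcal E(A)\le\omega$, and $a_i^2\le\omega/\ln^6N$ for $i\notin A$.*
2. *All but at most $C_0\ln N/h$ indices $i\in A$ have $a_i^2\ge e^{(1+\epsilon)h}\omega/k$.*

*Let $\widehat V$ minimize $\operatorname{res}(V)+C_2\omega|V|\ln N$ over $|V|\le k$. With probability $1-O(N^{-\gamma-2})$,*

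$$
\widehat V\subseteq A,\qquad |A\setminus\widehat V|\le2C_0\ln N/h,\qquad \mathcal E(\widehat V)\le(1+4\epsilon)\omega.
$$

*Proof.* We will choose $C_2\ge1$ first and $C_1$ afterwards. Note that $k/d\le C_0^2/2$. Let $\mathcal F$ be the family of sets $V\subseteq A$ with $|A\setminus V|\le2C_0\ln N/h$. Since $h\to\infty$ and $k=O(\ln N)$, we have $|\mathcal F|=N^{o(1)}$.

Three estimates hold with the stated probability when $C_1$ is large.

First, at most $2^kL^j$ sets $V$ have $|V\setminus A|=j$. By (8) and a union bound, there is $c_0>0$, depending only on $C_0$, such that

$$
\operatorname{res}(V)\ge c_0\,d\,\mathcal E(V)L^{-2|V\setminus A|/d}\qquad\text{for all }|V|\le k.\tag{9}
$$

Indeed, the failure probability is at most $(k+1)2^k(ec_0)^{d/2}\le e^{-k}$.

Second, chi-square concentration gives $\|\phi_i\|^2\le2n$ for all $i$, and

$$
\big|\operatorname{res}(V)-(n-|V|)\mathcal E(V)\big|\le\epsilon(n-|V|)\mathcal E(V)\qquad\text{for all }V\in\mathcal F.\tag{10}
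$$

Third, take $V\in\mathcal F$ and a set $F$ disjoint from $A$, with $j=|F|\ge1$ and $|V\cup F|\le k$. The difference $\operatorname{res}(V)-\operatorname{res}(V\cup F)$ is the squared projection of $y$ onto a $j$-dimensional space determined by the columns in $V\cup F$. It is therefore at most

$$
2\Big\|\sum_{i\in F}a_i\phi_i\Big\|^2+2\mathcal E(V\cup F)\chi_j^2.
$$

The first term is at most $4k^2n\omega/\ln^6N\le\omega$. There are at most $N^{j+o(1)}$ pairs $(V,F)$ with $|F|=j$. Thus, simultaneously for all pairs,

$$
\operatorname{res}(V)-\operatorname{res}(V\cup F)\le\omega+8(\gamma+5)\,\mathcal E(V\cup F)\,j\ln N.\tag{11}
$$

Now put $\pi=C_2\omega\ln N$, $U=A\setminus\widehat V$ and $j=|\widehat V\setminus A|$. Comparing $\widehat V$ with $A$ gives

$$
\operatorname{res}(\widehat V)+\pi j\le\operatorname{res}(A)+\pi|U|.\tag{12}
$$

The right side is at most $2n\omega+\pi k=O(dh\omega)$. Since $L^{2j/d}\le e^h$, estimate (9) gives $\mathcal E(\widehat V)=O(he^h\omega)$. So $U$ contains only $O(khe^{-\epsilon h})=o(\ln N/h)$ indices that satisfy the amplitude bound in condition 2. It follows that $\widehat V\cap A\in\mathcal F$.

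Since $d\ge2C_1\ln^2N/(C_0h)$, we now have

$$
\pi|U|\le(C_0^2C_2/C_1)\,d\omega\le\epsilon d\omega
$$

for large $C_1$. The right side of (12) is then at most $3n\omega$, so $j\le3n/\ln N$. Applying (9) again gives $\mathcal E(\widehat V)\le C_3\omega$, where $C_3\ge1$ depends only on $C_0$.

Choose $C_2=10(\gamma+5)C_3$. If $j\ge1$, then by (11) deleting $\widehat V\setminus A$ increases the residual by less than $\pi j$. This contradicts minimality, so $\widehat V\subseteq A$. Finally, (10) and (12) give

$$
\mathcal E(\widehat V)\le\frac{1+2\epsilon}{1-\epsilon}\,\omega\le(1+4\epsilon)\omega.\qquad∎
$$

**Application of Lemma 2 to the block matrices**: We first check that both designs satisfy

$$
p_l\le(1+2\epsilon)(m-F_l)\Delta_l.\tag{13}
$$

In the flat design, $\mu^{-2}=O(s)$ and $v\to0$. Hence $M_{\rm loc}\sim K/(u+v)\sim K/\Delta_1$, which gives (13).

In the layered design, $p_l=(m-F_l)(e^\Delta-1)$ for $l<J$. The identity $me^{-\bar v}=(m-1)(1+\bar u)$ gives

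$$
p_J=(m-1)(\bar ue^\Delta+e^\Delta-1).
$$

All the $p_l$ are thus positive constants. Inequality (13) follows from $e^\Delta-1\le\Delta e^\Delta$ and $\Delta\le\epsilon$.

Put $h_l=2(1-2\epsilon)\lambda\Delta_l$. In the layered design, $s\ge e^{2\lambda(\bar u+\bar v-o(1))}$. In both designs it follows that $h_l\to\infty$, $h_l=O(\ln N)$, and

$$
\frac{\omega_l}{k_lg_l^2}\le e^{-(2-o(1))\lambda\Delta_l}\le e^{-(1+2\epsilon)h_l}.\tag{14}
$$

If $B/\ln N$ is a sufficiently large constant, then with probability $1-o(N^{-\gamma})$ every block has these properties:

- Layer $l$ contains at most $(1+\epsilon)p_lB$ large coefficients, each of magnitude at most $\ln N$.
- At most $j_l=3(\gamma+2)\ln N/(\epsilon h_l)$ of them have $x_i^2<e^{-\epsilon h_l}$.
- The small coefficients have magnitude at most $\zeta$ and total energy at most $\omega_J$.

For the second property, the count has mean at most $2Be^{-\epsilon h_l/2}$. It exceeds $j_l$ with probability at most $(O(h_l)e^{-\epsilon h_l/2})^{j_l}\le N^{-\gamma-2}$. The other properties are ordinary tail bounds.

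Condition on such $x$ and $T$, and work in one block, with $a_i=g_lx_i$ in layer $l$. We claim that after stage $l$, the set $V$ consists of large coefficients from layers $1,\dots,l$ and omits $O(\ln N/h_l)$ of them. The implied constant does not depend on $B/\ln N$.

Suppose this holds before stage $l$. There are $N^{o(1)}$ possible sets $V$, so we may analyze each fixed one and take a union bound. After projecting out its columns, the other $\phi_i$ are independent standard Gaussian vectors in dimension $n-|V|$.

Let $A$ be the remaining large coefficients of layers $1,\dots,l$. Only $O(1)$ come from earlier layers, so $|A|\le k_l$. By (13) and $\ln L\sim\lambda$,

$$
d=n-|V|-k_l\ge(1+10\epsilon)(m-F_l)B\ge2k_l\ln L/h_l.
$$

Also $n=O(\ln^2N)$, because $s\mu^2$ is bounded below.

Condition 1 of Lemma 2 holds with $\omega=\omega_l$ by the first and third properties; for $l<J$ we also use $1/s\le g_{l+1}^2$. Condition 2 follows from (14), the second property and the induction hypothesis. The required $C_0$ does not depend on $B/\ln N$. We may therefore take $C^{(l)}=C_2$ and choose $B/\ln N$ large enough for all $J$ stages. This proves the claim, and the last stage also gives $\mathcal E(V)\le(1+4\epsilon)\omega_J$.

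Let $\mathcal G$ be the event that all of this holds in every block. It has probability $1-o(N^{-\gamma})$.

Fix one of the $N^{o(1)}$ possible final sets $V$, and put $d'=(1+10\epsilon)(m-1)B$. For $B/\ln N$ large, $\|\Pi_i\phi_i\|^2\ge(1-\epsilon)d'$ except with probability $N^{-\gamma-3}$. Given the columns in $V\cup\{i\}$, the error in (6) is then a centered Gaussian of variance at most

$$
\frac{(1+4\epsilon)\,\omega_J}{(1-\epsilon)\,g_J^2\,d'}.
$$

In the flat design this is at most $\nu^2$, because $(m-1)K\ge M_{\rm acc}$. In the layered design it is

$$
O\big(1/(sg_J^2)\big)\le\mu^2e^{-2\lambda(\Delta-o(1))}\le\nu^2.
$$

A Gaussian tail bound and a union bound over $V$ give (7). Lemma 1 now yields (2), using

$$
\lceil N/L\rceil\,n=(1+10\epsilon+o(1))\,mK\le(1+O(\epsilon))\overline M
$$

rows of weight $L=O(S^{-1}\ln N)$.

### B. Lower bounds

**Reduction to a Gaussian channel**: Suppose an $M$-row matrix achieves (2). As in [5], we may take its rows to be orthonormal. Write

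$$
x=\sqrt{1-\rho^2}\,\xi+\rho z,
$$

where $\xi$ has iid standard Gaussian entries on $T$ and vanishes elsewhere, and $z$ is an independent standard Gaussian vector. Put $G=\Phi/\sqrt S$ and

$$
Y_t=\sqrt t\,G\xi+w,\qquad w\sim\mathcal N(0,\mathrm{Id}).
$$

Jointly with $\xi$, the vector $\Phi x/\rho$ has the law of $Y_{(1-\rho^2)s}$. It can be simulated from $Y_t$ for any $t\ge s$. Also, $\|\rho z\|_\infty\le\zeta=o(\mu)$ except with probability $2N^{-\gamma-1}$.

Fix a small $\delta>0$ such that $c=2(1+\delta)\mu$ stays below a constant less than one. For each $t\ge s$, there is then a deterministic decoder with

$$
\Pr\big(\|\widehat\xi(Y_t)-\xi\|_\infty\ge c/2\big)\le3N^{-\gamma}.\tag{15}
$$

For a set $V$ of columns, define

$$
\Sigma_V(t)=\mathrm{Id}+tG_VG_V^{\mathsf T},\qquad r_V(t)=\operatorname{tr}\big(\mathrm{Id}-\Sigma_V(t)^{-1}\big).
$$

Suppose $V\subseteq T$ is selected without looking at the amplitudes or the noise. If the decoder for $Y_s$ succeeds with probability at least $1/2$ given $V$, then

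$$
r_V(t)\ge(1-c^2s/t)\,|V|\qquad(0<t\le s).\tag{16}
$$

To prove this, condition also on $Y_s$ and on $\xi$ outside $V$. Then $\xi_V$ is Gaussian with covariance $(\mathrm{Id}+sG_V^{\mathsf T}G_V)^{-1}$, whose trace is $|V|-r_V(s)$. A Gaussian that gives mass at least $1/2$ to an interval of length $c$ has variance at most $c^2$. This proves (16) at $t=s$. For smaller $t$, apply $(1+ta)^{-1}\le(s/t)(1+sa)^{-1}$ to each eigenvalue $a$ of $G_V^{\mathsf T}G_V$.

**Lower bound from accuracy**: For an arbitrary matrix, errors at different coordinates may occur together, so their probabilities cannot simply be added. We use a change of measure, as in sphere-packing bounds [16], and construct error events that are disjoint.

**Lemma 3.** *If $M_{\rm acc}=\Omega(K)$, then $M\ge(1-o(1))\big(M_{\rm acc}+(1-4\mu^2)K\big)$.*

*Proof.* Put each element of $T$ into a set $T_0$ independently with probability $1-\delta$. By Markov's inequality, we can fix $T_0$ with $(1-2\delta)K\le|T_0|\le K$ and conditional failure probability at most $4N^{-\gamma}$.

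Treat the contribution of $\xi_{T_0}$ as part of the noise, which then has covariance $\Sigma=\Sigma_{T_0}(s)$. The matrix $P=\Phi^{\mathsf T}\Sigma^{-1}\Phi$ has eigenvalues in $[0,1]$. By (16),

$$
\operatorname{tr}P=M-r_{T_0}(s)\le M-(1-c^2)(1-2\delta)K.
$$

Fix $\epsilon>0$ and put $D=(1-\epsilon)M_{\rm acc}$. It suffices to show that $\operatorname{tr}P\ge D$ when $\delta$ is small enough. Suppose instead that $\operatorname{tr}P<D$.

*Equalizing the columns.* The set

$$
\mathcal I=\{i\notin T_0:\ P_{ii}\le(1+\delta)D/N\}
$$

has size $\Theta(N)$. Fix $\xi$ outside $\mathcal I\cup T_0$ at a value that does not increase the failure probability, and subtract its contribution. From now on, $\xi$ denotes the restriction to $\mathcal I$. Its entries are iid and are non-zero with probability $p=\Theta(S)$.

After whitening the noise, column $i$ has squared norm $P_{ii}/\rho^2$. Take any $a>0$ with

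$$
a^2\ge\frac{(1+\delta)D}{N\rho^2}=\frac{(1+\delta)(1-\epsilon)\Gamma\ln N}{\mu^2}.\tag{17}
$$

Append an independent noisy observation of each $\xi_i$, with a gain that raises its column norm to $a$. The decoder ignores these extra observations. The data now have the Gaussian law $\mathsf P_\xi$ with identity covariance and mean $a\sum_i\xi_i\psi_i$, where the $\psi_i$ are unit vectors satisfying

$$
\sum_{i\ne j}\langle\psi_i,\psi_j\rangle^2\le\frac{\operatorname{tr}P^2}{\rho^4a^4}\le\frac{N^2}{D}=O(N^2/K).\tag{18}
$$

Let $\mathcal D_\xi$ be the set of observations decoded to distance less than $c/2$ from $\xi$. The sets $\mathcal D_\xi$ and $\mathcal D_{\xi'}$ are disjoint whenever $\|\xi-\xi'\|_\infty\ge c$.

Write $Q$ for the standard Gaussian tail function. By the Neyman–Pearson lemma, if two identity-covariance Gaussians have means at distance at most $h$, then

$$
\text{a set of mass at least }Q(z)\text{ under one has mass at least }Q(z+h)\text{ under the other.}\tag{19}
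$$

*Choice of parameters.* Take $\gamma_-\in(0,\gamma)$ close to $\gamma$, and put

$$
\alpha=\sqrt{2(1+\gamma_-)\ln N},\qquad \beta=\sqrt{2(\kappa'+\gamma_-)\ln N}.
$$

We choose $\kappa'$, $a$ and a set of amplitudes $\mathcal W$ according to the value of $\Gamma$.

- Case 1: $\Gamma=2(\kappa+\gamma)$. Take $\kappa'=\kappa$, $a=2\beta/c$ and $\mathcal W=\mathbb R\setminus\{0\}$.
- Case 2: $\Gamma>2(\kappa+\gamma)$. Take $\kappa'=\kappa-\theta$, $a=(\alpha+\beta)/((1+\delta)c)$ and $\mathcal W=(c,(1+\delta)c)$.

For $\delta$ and $\gamma-\gamma_-$ small, (17) holds and $\kappa'+\gamma_->0$. The expected number of entries of $\xi$ in $\mathcal W$ is $K'=N^{\kappa'+o(1)}$.

Call $i$ *critical* for $\xi$ if $\xi_i\in\mathcal W$ and the following two conditions hold.

(a) At most $K'\ln N$ other entries lie in $\mathcal W$, and $\sum_{j\ne i:\,\xi_j\ne0}\langle\psi_i,\psi_j\rangle^2\le\ln N$.

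(b) For some sign $\varepsilon_i$, shifting $\mathsf P_\xi$ by $\varepsilon_i\beta\psi_i$ leaves $\mathcal D_\xi$ with mass at most $1/2$.

*The expected number of critical indices is $\Omega(K')$.* Choose $i$ uniformly from $\mathcal I$ and condition on $\xi_i\in\mathcal W$. By (18) and Markov's inequality, (a) holds with probability $1-o(1)$. Write $\xi=\xi^0+te_i$, where $\xi^0_i=0$.

In Case 1, the means for amplitudes $t$ and $t+c$ are at distance $2\beta$, and their decoding sets are disjoint. The Gaussian centered at the midpoint gives one of these sets mass at most $1/2$. So (b) holds for $t$ or for $t+c$. With $\varphi$ the standard Gaussian density, (b) therefore has probability at least

$$
\tfrac12\int\min\{\varphi(t),\varphi(t+c)\}\,dt=Q(c/2)>\tfrac14.
$$

In Case 2, fix $t\in\mathcal W$. For any vector $\xi'$, the sets $\mathcal D_{\xi'+te_j}$ with $\xi'_j=0$ are disjoint from each other and from $\mathcal D_{\xi'}$. Averaging over $\xi'$ drawn from the prior gives

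$$
\mathbb E\,\mathsf P_{\xi^0}(\mathcal D_{\xi^0+te_i})\le\frac{4N^{-\gamma}}{(1-p)|\mathcal I|}=o(Q(\alpha)).
$$

Thus $\mathsf P_{\xi^0}(\mathcal D_\xi)<Q(\alpha)$ with probability $1-o(1)$. Shifting $\mathsf P_\xi$ by $-\beta\psi_i$ puts its mean at distance $|at-\beta|\le\alpha$ from that of $\mathsf P_{\xi^0}$. Condition (b) then follows from (19) with $z=0$.

*Critical indices give disjoint error events.* Fix $\xi$ with $n_\xi\ge1$ critical indices. By (a), each has correlation exceeding $1/\ln N$ in magnitude with at most $\ln^3N$ others. Greedy selection gives a set $U$ of critical indices with all pairwise correlations at most $1/\ln N$ in magnitude, and

$$
\frac{n_\xi}{1+\ln^3N}\le|U|\le1+K'\ln N.
$$

Center the observation $y$ at the mean of $\mathsf P_\xi$. For $i\in U$, define the disjoint sets

$$
\mathcal C_i=\{y:\ \langle y,\varepsilon_i\psi_i\rangle>\langle y,\varepsilon_j\psi_j\rangle\text{ for all }j\in U\setminus\{i\}\}.
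$$

Under the shift in (b), the $i$th inner product has mean $\beta$ and the others have mean $o(1)$. All have variance one. Since $\beta-\sqrt{2\ln|U|}\to\infty$, the shifted law gives $\mathcal C_i$ mass $1-o(1)$. It therefore gives $\mathcal C_i\setminus\mathcal D_\xi$ mass at least $Q(1)$. Applying (19) and summing over $U$,

$$
\mathsf P_\xi(\mathcal D_\xi^c)\ge\frac{n_\xi\,Q(\beta+1)}{1+\ln^3N}.
$$

Since $\mathbb En_\xi=\Omega(K')$, the failure probability is at least $N^{-\gamma_--o(1)}$. This contradicts the bound $4N^{-\gamma}$. ∎

**Upper bound on information about the states**: Put $f(t)=I(T;Y_t)$, in nats, and $r(t)=\mathbb Er_T(t)$.

We use the identity of Guo, Shamai and Verdú [17]. For a random vector $X$ with finite second moment and an independent standard Gaussian $w$,

$$
\frac{d}{dt}I(X;\sqrt tX+w)=\tfrac12\,\mathbb E\big\|X-\mathbb E[X\mid\sqrt tX+w]\big\|^2.
$$

We also use the following bound, valid for any random set $V\subseteq\{1,\dots,N\}$:

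$$
H(V)\le\lambda\,\mathbb E|V|+K.\tag{20}
$$

It follows by taking the cross entropy with the law $S^{|V|}/(1+S)^N$.

**Lemma 4.** *For all $t>0$,*

$$
f'(t)\le\frac{M-r(t)}{2(1+t)},\tag{21}
$$

$$
f(t)\le M\lambda\big(1-(1+t)^{-1/(2\lambda)}\big)+3K\sqrt\lambda.\tag{22}
$$

*Proof.* The chain rule gives $f(t)=I(G\xi;Y_t)-\frac12\mathbb E\ln\det\Sigma_T(t)$. The vector $G\xi$ has identity covariance, so its best linear estimate has mean square error $M/(1+t)$. The subtracted term has derivative $r(t)/(2t)$. This proves (21).

Next we show that $f(t)\le\lambda r(t)+3K\sqrt\lambda$. We select columns by volume, an idea familiar from low-rank approximation [18]. Fix $t$ and let $U=U(T)$ maximize $\lambda^{-|U|/2}\det\Sigma_U$ over $U\subseteq T$. Put $\ell_i=tG_i^{\mathsf T}\Sigma_U^{-1}G_i$.

Adding an index $i$ multiplies the determinant by $1+\ell_i$, and deleting one multiplies it by $1-\ell_i$. By maximality,

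$$
\ell_i\le\sqrt\lambda\quad(i\in T\setminus U),\qquad \ell_i\ge1-\lambda^{-1/2}\quad(i\in U).
$$

Since $\sum_{i\in U}\ell_i=r_U\le r_T$, we get $\mathbb E|U|\le r(t)+K/\sqrt\lambda$. Also, $\Sigma_T\succeq\Sigma_U$ gives

$$
I(T;Y_t\mid U)\le\mathbb E\,D_{\rm KL}\big(\mathcal N(0,\Sigma_T)\,\|\,\mathcal N(0,\Sigma_U)\big)
\le\tfrac12\mathbb E\sum_{i\in T\setminus U}\ell_i\le\tfrac12K\sqrt\lambda.
$$

Together with (20), this yields $f\le H(U)+I(T;Y_t\mid U)\le\lambda r+3K\sqrt\lambda$.

Substituting into (21) shows that

$$
\big(M\lambda+3K\sqrt\lambda-f(t)\big)(1+t)^{1/(2\lambda)}
$$

is non-decreasing. Its value at zero is at least $M\lambda$, which proves (22). ∎

**Lower bound on information about the states**: The decoder in (15) need only locate coefficients larger than $c$. A rescaling argument shows that it can be reused to locate smaller ones.

**Lemma 5.** *Fix an integer $k\ge0$. If $k\ge1$, assume that $c$ is bounded away from zero. Then*

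$$
f(s/c^{2k})\ge(1-c^{k+1}-o(1))\,K\lambda.
$$

*Proof.* Put $Y=Y_{s/c^{2k}}$ and $T_l=\{i:|\xi_i|>c^l\}$ for $l\ge1$. When the decoder succeeds, the set $\{i:|\widehat\xi_i|>c/2\}$ contains $T_1$ and is contained in $T$. At most $|T|$ further bits then specify $T_1$.

For $1\le l\le k$, define $\xi^{(l)}_i=\xi_i/c^l$ outside $T_l$. On $T_l$, draw its entries independently from the density proportional to

$$
\varphi(z)-c^l\varphi(c^lz)\mathbf 1\{|z|\le1\}.
$$

This function is non-negative because $z\varphi(z)$ increases on $[0,1]$. Its integral is the probability that a standard Gaussian exceeds $c^l$ in magnitude. Hence $\xi^{(l)}$ has the same law and the same support as $\xi$.

Let $Z_l$ list the values $\xi_i-c^l\xi_i^{(l)}$, $i\in T_l$, in index order but without the indices. Given $T_l$ and $Z_l$, we can subtract these values from $Y$. The result is an observation of $\xi^{(l)}$ at SNR at least $s$. If its decoding succeeds, we obtain a subset of $T$ containing $T_{l+1}\setminus T_l$. Another $|T|$ bits suffice to specify $T_{l+1}$.

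All $k+1$ decodings succeed with probability $1-o(1)$. Let $V=T\setminus T_{k+1}$ on this event, and $V=T$ otherwise. Then $\mathbb E|V|\le(c^{k+1}+o(1))K$. Write $Z=(Z_1,\dots,Z_k)$. The set $T$ is determined by $Y$, $Z$, a success flag, the extra bits and $V$. By (20),

$$
H(T\mid Y,Z)\le(c^{k+1}+o(1))K\lambda+O(K).
$$

It remains to bound the information in $Z$. The lists are independent given $\xi$, and each length has entropy at most $\ln(N+1)$. Given the length of its list, each entry has bounded variance. Given $\xi$, the entries are independent with bounded densities. Each entry therefore contributes $O(1)$ nats, and

$$
I(T;Z\mid Y)\le I(\xi;Z)=O(K).
$$

Since $H(T)\ge K\lambda$ and $\lambda\to\infty$, the lemma follows. ∎

**Lower bound from location**: We claim that if $\mu\to0$ or $s\to\infty$, then

$$
M\ge(1-o(1))\,\frac{K(1+u)}{1+u-e^{-v}}=(1-o(1))(K+M_{\rm loc}).\tag{23}
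$$

Suppose first that $\mu\to0$. Fix $\epsilon\in(0,1/2)$ and put

$$
t_*=c^2s/\epsilon\le s,\qquad \eta=\frac{1}{2\lambda}\ln\frac{c^2}{\epsilon\mu^2}=o(1).
$$

By (15), estimate (16) applies to $V=T$ with probability $1-o(1)$. Hence $M\ge r(t)\ge(1-2\epsilon)K$ on $[t_*,s]$. Moreover,

$$
1+t_*\le e^{2\lambda(v+\eta)},\qquad \frac{1+s}{1+t_*}\le\frac{s}{t_*}=e^{2\lambda(u-\eta)}.
$$

Use (22) at $t_*$ and integrate (21) from $t_*$ to $s$. Comparing with Lemma 5 for $k=0$ gives

$$
(1-o(1))K\le M(1-e^{-v}+\eta)+\big(M-(1-2\epsilon)K\big)(u-\eta).
$$

Rearranging and letting $\epsilon\to0$ proves (23).

Now suppose that $\mu$ has a positive limit and $s\to\infty$. For fixed $k$, we have $\ln(1+s/c^{2k})/(2\lambda)\sim v$. Lemma 5 and (22) give

$$
M\ge(1-c^{k+1}-o(1))\,\frac{K}{1-e^{-v}}.
$$

Since $1/(1-e^{-v})\ge(1+u)/(1+u-e^{-v})$, letting $k\to\infty$ proves (23).

### C. Completion of the proof of Theorem 1

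**Upper bound**: Assume that $\mu\to0$, $s\to0$ or $s\to\infty$. If $s\mu^2\to0$, then $K\ln N=o(M_{\rm acc})$ and Theorem 2 gives the claim. Otherwise $s\mu^2$ is bounded away from zero, which forces $s\to\infty$. The block matrices then give the claim.

**Lower bound**: There are three cases.

1. *$\mu\to0$.* If $M_{\rm acc}=o(K)$, then (23) suffices. Otherwise combine (23) with Lemma 3.
2. *$\mu$ has a positive limit and $s\to0$.* Here $K+M_{\rm loc}=O(K\ln N)=o(M_{\rm acc})$, so Lemma 3 suffices.
3. *$\mu$ has a positive limit and $s\to\infty$.* If $M_{\rm acc}=o(K)$, then (23) suffices. Otherwise $s=O(\ln N)$, so $u+v\to0$ and $K=o(M_{\rm loc})$. Lemma 3 and (23) together give $M\ge(1-o(1))\overline M$.

**The remaining regime**: If $\mu$ and $s$ both have finite positive limits, then $\overline M\asymp M_{\rm acc}\asymp K\ln N$. Lemma 3 and Theorem 2 give $M^*=\Theta(\overline M)$. ∎
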